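# Online Mixture of Experts at the Minimax Rate: Dimension-Free Regret for Majority Voting

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of learning a majority vote over $N$ independent experts in the online mixture-of-experts model of Liu and Etesami. Their bound for weighted voting is $O(\sqrt{NT\log T})$, and general results on product distributions give $O(\sqrt{NT})$. Under the model's assumption that competencies differ by at least $\varepsilon$, we show that the optimal rate is
$$\min\{T,\ \sqrt{NT},\ \sqrt T+T^{1/4}\varepsilon^{-1/2}\}.$$
The last expression does not depend on $N$. For egalitarian committees the optimal rate is the same, with the term $\sqrt T$ replaced by $\sqrt{T\log\log N}$. Our upper and lower bounds match up to absolute constants at every horizon, provided $N\ge3$ and $N\varepsilon$ is below an absolute constant. If $n$ experts have competency above $1/2$, the weighted regret falls further to $O(\sqrt T/n+\log(2n)/(\varepsilon\sqrt n))$, and the leading term cannot be improved in general. The algorithms have no tuning parameters and solve no integer program.

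## 1 Introduction

A vote among several predictors, such as language models answering the same question, can be more accurate than any one of them. The best vote depends on the predictors' competencies. When these are unknown they must be learned while the committee is in use, and we study the cost of doing so.

**Online Mixture of Experts:** Liu and Etesami [1] measure this cost by the regret against the best voting rule. They prove $O(\sqrt{NT\log T})$ for weighted voting, under an auxiliary bounding condition and with a mixed-integer program of size $2^N$ solved in each round. For egalitarian committees they prove a gap-dependent bound of order $N\log T/\mathrm{gap}^2$. Both bounds grow with the number of experts, since each expert adds estimation error. However, estimation error matters only when a vote is close, and each competent expert makes close votes rarer. This raises the question, *does a larger committee have to be harder to learn?*

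**Key Contributions:**

> **Dimension-Free Weighted Voting:** We prove regret $O(\sqrt T+T^{1/4}\varepsilon^{-1/2})$ for any number of experts. With $n$ competent experts the leading term improves to $\sqrt T/n$ (Theorem 2).

> **Egalitarian Voting:** We prove regret $O(\sqrt{T\log\log N}+T^{1/4}\varepsilon^{-1/2})$ (Theorem 1). We also give a gap-dependent bound that is independent of $T$ and nearly linear in the inverse gap (Corollary 1).

> **Matching Lower Bounds:** Every term of the two minimax rates is necessary, including the iterated logarithm. So is the term $\sqrt T/n$ (Theorem 3).

## 2 Problem Setting

We use the model of [1]. Expert $i\in[N]$ has an unknown competency $p_i\in[0,1]$, and $q_i=1-p_i$. In each round, $X_i=1$ if expert $i$ is correct, which has probability $p_i$, and $X_i=-1$ otherwise. Experts and rounds are independent. An expert is *competent* if $p_i>1/2$, and $n$ is the number of competent experts.

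**Accuracy:** A weight vector $\theta\in\mathbb R_+^N\setminus\{0\}$ succeeds when the correct experts hold most of the weight. Its accuracy is
$$A_p(\theta)=\mathbb P(\theta\cdot X>0)+\tfrac12\,\mathbb P(\theta\cdot X=0).$$
This is affine and nondecreasing in each $p_i$. In the analysis we also use $A_p(0)=1/2$.

**Remark 1. Ties:** The weighted objective of [1] counts a tie as a failure. This does not affect our results. If $\theta_j>0$ and $\tau>0$ is small, the vectors $\theta\pm\tau e_j$ never tie, and their accuracies average to $A_p(\theta)$. Thus both conventions have the same optimum, and a learner attains $A_p(\theta)$ by choosing the sign at random.

**Assumption 1. $\varepsilon$-Incrementality [1]:** For some $\varepsilon\in[0,1]$, we have $|p_i-p_j|\ge\varepsilon$ whenever $i\ne j$.

We write $\mathcal P(N,\varepsilon)$ for the set of such $p$. The case $\varepsilon=0$, with $1/0=\infty$, imposes no restriction. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only, and $\ell_N=\log\log(16N)$.

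**Voting with Estimated Competencies:** Berend and Kontorovich [2] bound the error of plug-in log-odds weights. After $s$ samples per expert, their adaptive bound pays an additive term of order $N/\sqrt s$. They also derive Bayesian smoothed weights, whose error they leave open. Our weighted algorithm is that rule with a uniform prior, clipped at zero, and it is already used in practice [3]. Our contribution is its analysis. Bai et al. [4] study the stability of weighted votes and observe that the number of voters has little effect on the loss from estimation.

### 2.1 Egalitarian Majority Voting

A committee is a nonempty set $E\subseteq[N]$ whose members have one vote each. We write $A_p(E)=A_p(\mathbf 1_E)$. The following is a form of the Top-$K$ property in [1].

**Lemma 1. Odd Top-$K$ Committees:** Let $p_1\ge\dots\ge p_N$, and let $K(E)$ be the largest odd number not exceeding $\min\{|E|,\max(n,1)\}$. Then $A_p(E)\le A_p([K(E)])$. (Proof in Appendix A.2.)

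### 2.2 Weighted Majority Voting

For $p\in(0,1)^N$, put $w_i=\log(p_i/q_i)$ and $u_i=\max(w_i,0)$. The accuracy depends only on which experts are correct, however many answer classes there are. The argument of Nitzan and Paroush [5] therefore solves the weighted problem in closed form.

**Lemma 2. Clipped Log-Odds:** If $n\ge1$, then $u$ maximizes $A_p$. If $n=0$, it is optimal to follow the most competent expert. (Proof in Appendix A.2.)

## 3 Online Learning

The strongest earlier guarantee that we know for this model comes from Guo et al. [6]. Their uniform convergence theorem for product distributions gives regret $O(\sqrt{NT})$ for any bounded objective of $N$ independent bits. Hu and Ghuge [7] obtain $\tilde O(\sqrt{NT})$ for strongly monotone problems under semi-bandit feedback, and show that this is nearly optimal for that class even under full feedback; see also [8, 9]. Any substantial improvement must therefore use the structure of voting. Liu and Liu [10] give gap-dependent bounds for a related committee problem without ground truth.

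**Notion of Regret:** In round $t$ the learner chooses $\theta^t$ and then observes the score $X_i$ of every expert. This is the feedback called full bandit feedback in [1].

**Definition 1. Regret:** $R_T=\sum_{t=1}^T\mathbb E\big[\sup_\theta A_p(\theta)-A_p(\theta^t)\big]$. In the egalitarian problem, both $\theta$ and $\theta^t$ range over committees. We write $r_s$ for the term with $t=s+1$.

If expert $i$ was correct $k_i$ times in the first $s$ rounds, we set
$$\bar p_i=\frac{k_i}{s},\qquad \hat p_i=\frac{k_i+1}{s+2}.$$
Both algorithms play arbitrarily in the first round.

### 3.1 Online Egalitarian Voting

> **Algorithm 1: Plug-in Committee.** After $s\ge1$ rounds:
> 1. Sort the experts by $\bar p_i$, and let $\hat E_K$ be the top $K$.
> 2. Among odd $K\le\max(1,\#\{i:\bar p_i>1/2\})$, play the set $\hat E_K$ that maximizes $A_{\bar p}(\hat E_K)$.

All these accuracies can be computed in $O(N^2)$ arithmetic operations by successive convolution.

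For a committee $[K]$ of odd size, let $\pi_i=\partial A_p([K])/\partial p_i$. This is the probability that the other members split evenly.

**Lemma 3. Pivotality:** There are absolute constants $0<c_*\le C_*$ such that, for odd $K$:

(a) If $p\in[1/4,1]^K$, then $\pi_i\le C_*/\sqrt K$ and $|\pi_i-\pi_j|\le C_*/K$.

(b) If $\sum_{i\le K}(p_i-1/2)^2\le1/16$, then $\pi_i\ge c_*/\sqrt K$.

(Proof in Appendix A.3.)

**Theorem 1. Regret Bound for Egalitarian Voting:** For every $p\in\mathcal P(N,\varepsilon)$ and $T\ge1$, Algorithm 1 satisfies
$$R_T\lesssim\min\Big\{T,\ \sqrt{NT},\ \sqrt{T\ell_N}+T^{1/4}\varepsilon^{-1/2}\Big\}.\tag{1}$$

*Sketch of Proof:* All members are almost equally pivotal, so their estimation errors enter through a normalized signed sum. Maximizing this sum over $K$ costs $\sqrt{\ell_N/s}$. Sorting errors involve about $1/(\varepsilon\sqrt s)$ experts near the cutoff, which produces the term in $\varepsilon$. (Full proof in Appendix A.4.)

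### 3.2 Online Weighted Majority Voting

> **Algorithm 2: Plug-in Weights.** After $s\ge1$ rounds:
> 1. Set $\hat u_i=\max\big\{0,\log\frac{k_i+1}{s-k_i+1}\big\}$ for each $i$.
> 2. If $\hat u\ne0$, play $\hat u$. Otherwise follow an expert with the largest $k_i$.

This takes $O(N)$ operations per round. Its loss turns out to be the size of the estimation error multiplied by the probability of a close vote. That principle is familiar from margin conditions in classification [11]. Diakonikolas and Servedio [12] combine it with Halász's inequality to round threshold functions with separated weights. Here we must also handle biased votes, clipping, and log-odds that are too large to estimate.

Let $\gamma_i=|p_i-1/2|$. Put $\kappa_i=1$ for competent experts and $\kappa_i=(1+s\gamma_i^2)^{-1}$ for the others. Define
$$h=\Big(\frac1s\sum_i\kappa_i\Big)^{1/2},\qquad H=\{i:p_i>3/4\},\qquad \rho_s=\mathbb E[A_p(u)-A_p(\hat u)].$$

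**Lemma 4. Stability of the Vote:** Let $p\in(0,1)^N$ and $s\ge2$. Fix a partition $B_1,B_2$ of $[N]\setminus H$, and set
$$L_j=\sum_{i\in B_j}u_iX_i,\qquad Q(z)=\max_{j=1,2}\ \sup_{v\in\mathbb R}\ \mathbb P(|L_j-v|\le z).$$
Then, for an absolute constant $C$,
$$\rho_s\lesssim h\min\{1,e^{Ch^2-|H|/14}\},\tag{2}$$
$$\rho_s\lesssim h\,Q(h)+|H|/s.\tag{3}$$
(Proof in Appendix A.5.)

With $b=\min\{1/2,\max_ip_i\}$, define the *effective number of experts*
$$d_s=1+\sum_{i=1}^N\frac1{1+s(p_i-b)^2}.$$
Roughly, it counts the experts whose usefulness is still in doubt after $s$ rounds.

**Theorem 2. Regret Bound for Weighted Voting:** Algorithm 2 satisfies the following.

(a) For every $p\in[0,1]^N$ and $s\ge1$, we have $r_s\lesssim\sqrt{d_s/s}$.

(b) For every $p\in\mathcal P(N,\varepsilon)$ and $T\ge1$,
$$R_T\lesssim\min\Big\{T,\ \sqrt{NT},\ \sqrt T+T^{1/4}\varepsilon^{-1/2}\Big\}.\tag{4}$$

(c) If moreover $n\ge1$, then
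$$R_T\lesssim\frac{\sqrt T}{n}+\frac{\log(2n)}{\varepsilon\sqrt n}.\tag{5}$$

*Sketch of Proof:* In the main case, $h$ is of order $\sqrt{n/s}$. We deal the experts alternately into $B_1$ and $B_2$. The Erdős–Littlewood–Offord inequality then gives a factor $n^{-1/2}$ in $Q(h)$, which leads to (a) and (b). Under Assumption 1, Halász's inequality improves this factor to $n^{-3/2}$, which leads to (c). (Full proof in Appendix A.6.)

Part (a) improves on $\sqrt{NT}$ even without Assumption 1. For example, if $n\ge1$ and all $\gamma_i\ge\gamma$, it gives $R_T\lesssim\sqrt T+\gamma^{-1}\sqrt N\log(2T)$.

**Gap-Dependent Regret:** Call $p$ *$g$-stable* if every rule that is optimal for some $p'$ with $\|p'-p\|_\infty<g$ is also optimal for $p$. Here a rule is a committee or a weight vector, according to the problem. There are finitely many accuracy polynomials, so every $p$ is $g$-stable for some $g>0$. This radius plays the role of the consistency gap in the appendix of [1], although the two definitions are not identical.

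**Corollary 1. Bounded Regret:** Let $p\in\mathcal P(N,\varepsilon)$ be $g$-stable, with $0<g\le\varepsilon$. For all $T$, Algorithm 1 has $R_T\lesssim g^{-1}\sqrt{\ell_N\log(2/g)}$, and Algorithm 2 has $R_T\lesssim g^{-1}\sqrt{\log(2/g)}$. (Proof in Appendix A.7.)

## 4 Minimax Lower Bounds

Assumption 1 forces $(N-1)\varepsilon\le1$. Our lower bounds cover this range up to a constant factor.

**Theorem 3. Optimality:** There is an absolute constant $c_0>0$ such that the following holds whenever $N\ge3$, $N\varepsilon\le c_0$ and $T\ge1$. The learner may randomize and may know $N$, $\varepsilon$ and $T$.

(a) Every egalitarian learner has regret at least a constant times the right side of (1) on some $p\in\mathcal P(N,\varepsilon)$.

(b) Every weighted learner has regret at least a constant times the right side of (4) on some $p\in\mathcal P(N,\varepsilon)$.

(c) Let $3\le n\le N$, $\varepsilon\le c_0n^{-3/2}$ and $T\ge n^3$. Every weighted learner has $R_T\gtrsim\sqrt T/n$ on some $p\in\mathcal P(N,\varepsilon)$ with exactly $n$ competent experts.

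*Sketch of Proof:* Log-odds proportional to small integers produce many tied votes, which gives $\sqrt T/n$. Experts packed around $1/2$ give $T^{1/4}\varepsilon^{-1/2}$. For the iterated logarithm, a fixed-point argument makes order $\log N$ committees of very different sizes exactly equally accurate. A small perturbation can then favor any one of them. (Full proof in Appendix A.8.)

| Voting rule | Liu and Etesami [1] | From [6] | This paper |
|---|---|---|---|
| Weighted | $\sqrt{NT\log T}$ | $\sqrt{NT}$ | $\sqrt T+T^{1/4}\varepsilon^{-1/2}$ |
| Weighted, $n$ competent | $\sqrt{NT\log T}$ | $\sqrt{NT}$ | $\sqrt T/n+\log(2n)/(\varepsilon\sqrt n)$ |
| Egalitarian | – | $\sqrt{NT}$ | $\sqrt{T\ell_N}+T^{1/4}\varepsilon^{-1/2}$ |
| Egalitarian, with a gap | $N\log T/\mathrm{gap}^2$ | – | $\sqrt{\ell_N\log(2/g)}/g$ |

*Table 1: Regret under Assumption 1, up to constants. Our first and third bounds, capped at $\min\{T,\sqrt{NT}\}$, are minimax optimal in the range of Theorem 3.*

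**Remark 2. A Second Gap Is Necessary:** The egalitarian theorem in the main text of [1] is stated as $O(N\log T/\varepsilon^2)$, while its proof replaces $\varepsilon$ by the minimum of $\varepsilon$ and a consistency gap. Theorem 3(a) shows that such a replacement is needed. With $N=3$ and a fixed small $\varepsilon$, the worst-case regret is already of order $\sqrt T$.

## 5 Conclusion

With separated competencies, a weighted vote can be learned at a cost that is bounded independently of the number of experts, and competent experts reduce the leading term. Equal votes are harder to learn, by a factor of order $\sqrt{\log\log N}$ at long horizons.

The results have limits. They rely on independence and on scoring all experts in every round, so they do not cover the targeted-$m$ variant of [1]. Theorem 3(c) shows that (5) is tight only when $\varepsilon\le c_0n^{-3/2}$ and $T\ge n\log^2(2n)/\varepsilon^2$. For larger separations we expect further gains, because the optimal vote itself rarely errs.

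## A Proofs for Core Theory

### A.1 Standard Tools

Besides the inequalities of Hoeffding, Chernoff, Khintchine and Paley–Zygmund, we use the following facts.

**Hellinger Distance:** The quantity $\mathsf H^2(P,P')=\sum_x(\sqrt{P(x)}-\sqrt{P'(x)})^2$ is subadditive over products, and $\|P-P'\|_1\le2\mathsf H$. For Bernoulli laws with means $p,p'$, both $\mathsf H^2$ and $\mathrm{KL}(p\|p')$ are at most $(p-p')^2/(p'(1-p'))$.

**Anti-Concentration:** Let $\sigma_1,\dots,\sigma_k$ be independent uniform signs, let $a_1,\dots,a_k$ be real, and let $a>0$. Then
$$\sup_v\mathbb P\Big(\Big|\sum_ia_i\sigma_i-v\Big|\le a\Big)\lesssim\begin{cases}k^{-1/2}&\text{if all }|a_i|\ge a\quad\text{(Erdős [13])},\\ k^{-3/2}&\text{if }|a_i-a_j|\ge a\text{ for all }i\ne j\quad\text{(Halász [14]; see [12])}.\end{cases}\tag{6}$$
The same bounds hold for independent signs with success probabilities in $[1/2,3/4]$. Indeed, each such sign is an equal mixture of a uniform sign and another sign. Except with probability $e^{-k/8}$, at least $k/4$ of them use the uniform component. We condition on the choice of components and on the remaining signs.

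**Biased Erdős–Ko–Rado Theorem (see [15]):** If a random set contains each element independently with probability $p\le1/2$, it belongs to any given pairwise intersecting family with probability at most $p$.

**Poincaré–Miranda Theorem [16]:** Let $G:[z_-,z_+]^J\to\mathbb R^J$ be continuous. Suppose $G_j\le1$ where $z_j=z_-$, and $G_j\ge1$ where $z_j=z_+$. Then $G(z)=(1,\dots,1)$ for some $z$.

**Fano's Inequality:** If $\mathrm{KL}(P_j\|P_0)\le\alpha$ for $j=1,\dots,J$, any guess of a uniformly random $j$ from a sample of $P_j$ errs with probability at least $1-(\alpha+\log2)/\log J$.

### A.2 Proofs for Lemmas 1 and 2

**Lemma 1.** Monotonicity gives $A_p(E)\le A_p([K])$ for $K=|E|$.

Suppose $K$ is even. Deleting a uniformly random member preserves every strict majority and breaks ties fairly. Hence $A_p([K])$ is an average of accuracies of committees of size $K-1$, and is at most $A_p([K-1])$.

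Suppose $K\ge3$ is odd and $p_K\le1/2$. Raising $p_K$ to $1/2$ turns expert $K$ into a fair tie-breaker, so again $A_p([K])\le A_p([K-1])$. Repeating these two steps proves the lemma. ∎

**Lemma 2.** Let $P$ be the law of $X$. Then
$$A_p(\theta)=\frac12+\frac14\sum_x\operatorname{sgn}(\theta\cdot x)\,(P(x)-P(-x))\le\frac12+\frac14\sum_x|P(x)-P(-x)|.\tag{7}$$
Since $\log(P(x)/P(-x))=w\cdot x$, equality holds for $\theta=w$. Let $p_i^+=\max(p_i,1/2)$. For $\theta\ge0$ we obtain
$$A_p(\theta)\le A_{p^+}(\theta)\le A_{p^+}(u)=A_p(u).$$
This settles the case $n\ge1$.

If $n=0$, we may assume by Remark 1 that $\theta$ never ties. Its winning coalitions intersect pairwise. Raise all competencies to $\max_ip_i\le1/2$ and apply the biased Erdős–Ko–Rado theorem. This gives $A_p(\theta)\le\max_ip_i$. ∎

### A.3 Proof for Lemma 3

Write $K=2k+1$.

**(a)** We may assume that $K$ is large. Let $Y$ count the correct members other than $i$ and $j$. Then
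$$\pi_i=p_j\mathbb P(Y=k-1)+q_j\mathbb P(Y=k),\qquad |\pi_i-\pi_j|\le|\mathbb P(Y=k-1)-\mathbb P(Y=k)|.$$

Suppose at least $K/8$ competencies lie in $[1/4,3/4]$. Then $v=\operatorname{Var}Y\gtrsim K$. The characteristic function of $Y$ has modulus at most $e^{-2v\sin^2(t/2)}$. Fourier inversion bounds each point probability by $O(v^{-1/2})$. For the difference of two consecutive ones, the integrand gains a factor of modulus at most $|t|$, and the bound is $O(1/v)$.

Otherwise $\mathbb EY\ge\frac{21}{32}K-2$, and Hoeffding's inequality makes both probabilities exponentially small in $K$.

**(b)** Let $P$ be the law of the other $2k$ votes. The set of even splits is closed under $x\mapsto-x$. By the AM–GM inequality,
$$\pi_i\ge\sum_{x:\,\sum_jx_j=0}\sqrt{P(x)P(-x)}=\binom{2k}k4^{-k}\prod_{j\ne i}\sqrt{1-4(p_j-1/2)^2}\gtrsim K^{-1/2}.\qquad∎$$

### A.4 Proof for Theorem 1

Assume $p_1\ge\dots\ge p_N$. Fix $s\ge1$ and put $D=\min\{N,\lceil1/(\varepsilon\sqrt s)\rceil\}$. We show that
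$$r_s\lesssim\sqrt{(D+\ell_N)/s}.\tag{8}$$
Summing (8), and using $r_s\le1$ and $\ell_N\lesssim N$, gives (1).

**Reduction to a Maximum:** By Lemma 1, the chosen committee $\hat E$ maximizes $A_{\bar p}$. For a fixed committee $E$, independence and multilinearity give $\mathbb EA_{\bar p}(E)=A_p(E)$. Hence
$$r_s\le\mathbb E[A_{\bar p}(\hat E)-A_p(\hat E)].$$

Since $N\le2D\sqrt s$, the event $\|\bar p-p\|_\infty>1/4$ has probability at most
$$\min\{1,2Ne^{-s/8}\}\le\sqrt{2N}\,e^{-s/16}\lesssim\sqrt{D/s}.$$
Outside this event, either $\hat E$ is a singleton or $p_i,\bar p_i\ge1/4$ for all $i\in\hat E$.

Put $\xi_i=\sqrt s(\bar p_i-p_i)$. These variables are independent and centered, with $\mathbb Ee^{\lambda\xi_i}\le e^{\lambda^2/8}$. Integrate the gradient along the segment from $p$ to $\bar p$, comparing each $\pi_i$ with that of one fixed member. Lemma 3(a) gives
$$\sqrt s\,\big(A_{\bar p}(\hat E)-A_p(\hat E)\big)\lesssim\max_{K\le N}\Psi_K,\qquad \Psi_K=\frac{|\sum_{i\in\hat E_K}\xi_i|}{\sqrt K}+\frac{\sum_{i\in\hat E_K}|\xi_i|}{K}.$$
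For a singleton this is immediate. If $D=N$, then $\Psi_K\le2\|\xi\|_2$ proves (8). We therefore assume $D<N$, so that $\varepsilon\sqrt s\ge1/D$.

**Sorting Errors:** Match the indices $i\in[K]\setminus\hat E_K$ with the indices $j\in\hat E_K\setminus[K]$. Each pair has $\bar p_j\ge\bar p_i$, and therefore
$$|\xi_i|+|\xi_j|\ge\sqrt s\,(p_i-p_j)\ge\frac{|i-K|+|j-K|}{D}.$$
For $a\in\{1,2\}$, the sum of $|\xi_i|^a$ over the symmetric difference $\hat E_K\triangle[K]$ is thus at least half the sum of $(|i-K|/D)^a$. Consequently,
$$\sum_{i\in\hat E_K\triangle[K]}|\xi_i|^a\le W_K^{(a)}:=\sum_{i=1}^N\Big(2|\xi_i|^a-\frac12\Big(\frac{|i-K|}D\Big)^a\Big)_+.$$

The summands are independent, and the $i$th vanishes unless $|\xi_i|\ge|i-K|/(4D)$. Each of its first four moments is therefore $O(e^{-c(i-K)^2/D^2})$ for an absolute $c>0$. Summing over $i$ gives
$$\mathbb EW_K^{(a)}\lesssim D,\qquad \mathbb E\big(W_K^{(a)}-\mathbb EW_K^{(a)}\big)^4\lesssim D^2.$$

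**Small Committees:** For $K\le D$ we have $\hat E_K\subseteq\hat E_D$. By Cauchy–Schwarz,
$$\mathbb E\max_{K\le D}\Psi_K\le2\,\mathbb E\Big(\sum_{i\le D}\xi_i^2+W_D^{(2)}\Big)^{1/2}\lesssim\sqrt D.$$

**Large Committees:** For $K>D$,
$$\Psi_K\le\frac{|\sum_{i\le K}\xi_i|}{\sqrt K}+\frac{\sum_{i\le K}|\xi_i|}K+\frac{2W_K^{(1)}}{\sqrt K}.$$
For the first term, apply Doob's maximal inequality to $\exp(\lambda\sum_{i\le K}\xi_i)$ on each dyadic range of $K$. The maximum over $K$ exceeds $y$ with probability at most $2(1+\log_2N)e^{-y^2}$, so its expectation is $O(\sqrt{\ell_N})$.

For the other terms, use the inequality
$$\mathbb E\max_KV_K\le\max_K\mathbb EV_K+\Big(\sum_K\mathbb E(V_K-\mathbb EV_K)^4\Big)^{1/4}.$$
The second term contributes $O(1+(\sum_KK^{-2})^{1/4})=O(1)$. The third contributes $O(\sqrt D+(\sum_{K>D}D^2/K^2)^{1/4})=O(\sqrt D)$. This proves (8). ∎

### A.5 Proof for Lemma 4

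Let $X$ be a fresh vote, independent of the history. Put $\tilde p_i=\max(\hat p_i,1/2)$, so that $\hat u_i$ is the log-odds of $\tilde p_i$. Let $S=\{i:u_i>0\text{ or }\hat u_i>0\}$, and define
$$\chi_i=\frac{(p_i-\tilde p_i)^2}{\tilde p_i(1-\tilde p_i)}\mathbf 1\{i\in S\},\qquad Y_i=(\hat u_i-u_i)X_i,\qquad Y_i'=(w_i-u_i)X_i\mathbf 1\{i\in S\}.$$
These triples are independent across $i$.

**Lemma 5. Single-Expert Moments:** For every $i$, we have $\mathbb E\chi_i\lesssim\kappa_i/s$. For $i\notin H$, each of $\mathbb EY_i^2$, $|\mathbb EY_i|$, $\mathbb E(Y_i')^2$ and $|\mathbb EY_i'|$ is $O(\kappa_i/s)$.

*Proof.* We drop the index $i$.

*Competent experts.* Here $Y'=0$. The function
$$x\mapsto\frac{(p-x)^2}{x(1-x)}=\frac{p^2}x+\frac{q^2}{1-x}-1$$
is convex with minimum at $p$, so it is no larger at $\tilde p$ than at $\hat p$. The binomial bound $\mathbb E\frac1{k+1}\le\frac1{(s+1)p}$ and its analogue for failures give $\mathbb E\chi\le1/(s+1)$.

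Now let $1/2<p\le3/4$ and $f(x)=\max\{0,\log\frac x{1-x}\}$. For $0<x\le7/8$,
$$|f(x)-f(p)|\lesssim|x-p|,\qquad \gamma\,|f(x)-f(p)-f'(p)(x-p)|\lesssim(x-p)^2.$$
For $x\ge1/2$ the second bound is Taylor's theorem. For $x<1/2$ it follows from the first bound and $\gamma\le|x-p|$.

The event $\hat p>7/8$ has probability at most $e^{-s/32}$, and $\hat u\le\log(s+1)$ always. Also $|\mathbb E\hat p-p|\le1/s$ and $\mathbb E(\hat p-p)^2\le1/s$. It follows that $\mathbb EY^2\lesssim1/s$ and $|\mathbb EY|=2\gamma|\mathbb E\hat u-u|\lesssim1/s$.

*Other experts.* Here $u=0$, and the expert is in $S$ exactly when $\bar p>1/2$. For $y\ge0$,
$$\mathbb P(\bar p>1/2+y)\le e^{-2s\gamma^2}e^{-2sy^2}.$$
When $1/2<\bar p\le7/8$, we have $\hat u\lesssim\bar p-1/2$ and $\chi\lesssim\gamma^2+(\bar p-1/2)^2$. In all cases $\hat u^2+\chi\lesssim s$. Hence
$$\mathbb EY^2\lesssim\frac{e^{-2s\gamma^2}}s,\qquad |\mathbb EY|=2\gamma\,\mathbb E\hat u\lesssim\frac{\gamma e^{-s\gamma^2}}{\sqrt s},\qquad \mathbb E\chi\lesssim\Big(\gamma^2+\frac1s\Big)e^{-2s\gamma^2}.$$
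Each is $O(\kappa/s)$. Finally, Chernoff's bound and $s\ge2$ give
$$\mathbb P(\bar p>1/2)\le(4pq)^{s/2}=\cosh(w/2)^{-s}\le(1+sw^2/16)^{-2}.$$
Since $|w|\ge4\gamma$, we get $\mathbb E(Y')^2\le16\kappa/s$ and $|\mathbb EY'|=2\gamma|w|\,\mathbb P(\bar p>1/2)\le\mathbb E(Y')^2$. ∎

**Pairing Opposite Votes:** Let $\theta,\theta'$ be supported on a set of experts whose votes have law $P$. Put $\mathcal D=\{x:\operatorname{sgn}(\theta\cdot x)>\operatorname{sgn}(\theta'\cdot x)\}$. On $\mathcal D$ we have $\theta\cdot x\ge0\ge\theta'\cdot x$, and $\mathcal D$ is disjoint from $-\mathcal D$. The identity in (7) gives
$$A_p(\theta)-A_p(\theta')\le\sum_{x\in\mathcal D}(P(x)-P(-x))_+.\tag{9}$$

**Proof of (2):** Fix the history. Let $P,\tilde P$ be the laws of the votes on $S$ under $p,\tilde p$, and put $\varphi=(\sqrt P-\sqrt{\tilde P})^2$. Then $\sum_x\varphi(x)\le\sum_i\chi_i$.

Apply (9) to $u$ and $\hat u$. For $x\in\mathcal D$ we have $\tilde P(x)\le\tilde P(-x)$, so
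$$(P(x)-P(-x))_+\le2\sqrt{P(x)}\big(\sqrt{P(x)}-\sqrt{P(-x)}\big)_+\le2\sqrt{P(x)}\big(\sqrt{\varphi(x)}+\sqrt{\varphi(-x)}\big).$$
Use Cauchy–Schwarz over $x$ and over the history. With Lemma 5, this yields
$$\rho_s\lesssim h\,\mathbb P(\hat u\cdot X\le0)^{1/2}.$$

Given the history, direct calculation shows that the mean of $e^{-\hat u_iX_i/2}$ is $\sqrt{4p_iq_i+\chi_i}$ for $i\in S$. For $i\notin S$ it is $1$. Since $H\subseteq S$ and $4p_iq_i\le3/4$ on $H$, independence and Jensen's inequality give
$$\mathbb P(\hat u\cdot X\le0)\le\mathbb Ee^{-\hat u\cdot X/2}\le(3/4)^{|H|/2}\exp\Big(\sum_i\mathbb E\chi_i\Big).$$
As $\frac14\log\frac43>\frac1{14}$, this proves (2).

**Proof of (3):** We change the weights in two steps. Let $(p',u')$ equal $(\tilde p,\hat u)$ on $H$ and $(p,u)$ elsewhere. Let $P_H,P_H'$ be the laws of the votes on $H$ under $p,p'$, and let $\zeta=\mathsf H(P_H,P'_H)$. By Lemma 5,
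$$\mathbb E\zeta^2\lesssim|H|/s\le h^2.$$
Covering an interval by shorter intervals gives
$$Q(z)\le(1+z/a)\,Q(a)\qquad(z\ge0,\ a>0).\tag{10}$$

*Step 1: from $u$ to $u'$.* Fix the history. Let $P,P'$ be the laws of the competent experts' votes under $p,p'$. Put $\lambda=\log(P/P')$ and $\varphi=(\sqrt P-\sqrt{P'})^2$. Then $\lambda$ depends only on the votes in $H$, and $\sum_x\varphi(x)=\zeta^2$. Pointwise,
$$P\lambda^2\lesssim\varphi\ \text{ where }|\lambda|\le1,\qquad \max(P,P')\le7\varphi\ \text{ where }|\lambda|>1.$$
Apply (9) to $u$ and $u'$. For $x\in\mathcal D$,
$$0\le u\cdot x\le(u-u')\cdot x=\lambda(x)-\lambda(-x),\qquad P'(x)\le P'(-x).$$

If $|\lambda(x)|>1$, then $P(x)\le7\varphi(x)$. If $|\lambda(x)|\le1<|\lambda(-x)|$, then $P(x)\le eP'(x)\le eP'(-x)\le20\varphi(-x)$. These two kinds of points contribute at most $20\zeta^2$ to (9).

For each remaining $x$, choose $y\in\{x,-x\}$ with the larger value of $|\lambda|$. Then $|u\cdot y|\le2|\lambda(y)|\le2$, and
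$$P(x)-P(-x)\le P(y)\big(e^{|u\cdot y|}-1\big)\le7P(y)|\lambda(y)|.$$
No $y$ is chosen twice. So these points contribute at most
$$7\,\mathbb E_X\big[|\lambda|\,\mathbf 1\{|\lambda|\le1,\ |u\cdot X|\le2|\lambda|\}\big].$$
Condition on the votes outside $B_1$, which fixes $\lambda$, and apply (10). The last display is at most
$$7Q(h)\,\mathbb E_X\big[(|\lambda|+2\lambda^2/h)\mathbf 1\{|\lambda|\le1\}\big]\lesssim Q(h)(\zeta+\zeta^2/h).$$
Averaging over the history gives
$$\mathbb E[A_p(u)-A_p(u')]\lesssim hQ(h)+|H|/s.$$

*Step 2: from $u'$ to $\hat u$.* Put
$$Z_j=\Big|\sum_{i\in B_j}Y_i\Big|+\Big|\sum_{i\in B_j}Y_i'\Big|,\qquad Z=Z_1+Z_2.$$
Lemma 5 and independence give $\mathbb EZ_j^2\lesssim h^2+h^4$.

The signs of $u'\cdot X$ and $\hat u\cdot X$ can differ only if $|u'\cdot X|\le|\sum_{i\notin H}Y_i|\le Z$. Now let $P'$ denote the law of the votes on $S$ under $p'$. Then
$$\log\frac{P'(X)}{P'(-X)}=u'\cdot X+\sum_{i\notin H}Y_i'.$$
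Where the signs differ, this is at most $Z$, and hence $(P'(X)-P'(-X))_+\le P'(X)\min(1,Z)$.

Apply (9) under $p'$, and then change the law of the votes on $H$ back to $P_H$. Given the history, this yields
$$A_p(u')-A_p(\hat u)\le\sum_{y\in\{\pm1\}^H}\Big(P_H'(y)\,\mathbb E_X[\min(1,Z)I_y]+|P_H(y)-P'_H(y)|\,\mathbb E_X[I_y]\Big),$$
where $I_y=\mathbf 1\{|\sum_{i\in H}\hat u_iy_i+L_1+L_2|\le Z\}$.

Let $\mu=\min(1,h)$, so that $\mathbb E\|P_H-P_H'\|_1\lesssim\mu$. The triple $(L_1,L_2,Z)$ is independent of the history of the experts in $H$. Averaging first over the other experts' history gives
$$\mathbb E[A_p(u')-A_p(\hat u)]\lesssim\sup_v\ \mathbb E\big[(\mu+\min(1,Z))\,\mathbf 1\{|v+L_1+L_2|\le Z\}\big].$$

We have $Z\le2\max(Z_1,Z_2)$, and $L_{3-j}$ is independent of $(Z_j,L_j)$. Conditioning on $(Z_j,L_j)$ and using (10), we bound the right side by
$$Q(h)\sum_{j=1}^2\mathbb E\big[(\mu+\min(1,2Z_j))(1+2Z_j/h)\big].$$
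The two factors in the expectation have $L^2$ norms $O(\mu)$ and $O(1+h)$. Since $\mu(1+h)\le2h$, Step 2 costs $O(hQ(h))$. This proves (3). ∎

### A.6 Proof for Theorem 2

The rounds with $s\le1$ cost at most $2$, so let $s\ge2$. We may assume $p\in(0,1)^N$. Indeed, $r_s$ and $d_s$ are continuous in $p$, and shrinking $p$ towards $1/2$ preserves $n$ and multiplies $\varepsilon$ by a factor tending to one. Let $p_1=\max_ip_i$.

Put $\nu=1/(\varepsilon\sqrt s)$. On each side of $b$, the successive competencies are at distances at least $0,\varepsilon,2\varepsilon,\dots$ from $b$. Therefore
$$d_s\le\min\{N+1,\ 3+\pi\nu\}.\tag{11}$$
We prove two bounds, the second for $n\ge1$ and $\varepsilon>0$:
$$r_s\lesssim U:=\sqrt{\frac{d_s}s},\qquad r_s\lesssim U':=\frac1{n\sqrt s}+\frac1{\varepsilon\sqrt n\,s}=\frac1{\sqrt s}\Big(\frac1n+\frac\nu{\sqrt n}\Big).\tag{12}$$

**The Fallback Step:** Let $i^\star$ be the expert with the largest $k_i$ that the algorithm follows when $\hat u=0$. By Lemma 2, the optimal accuracy is $A_p(u)+b-1/2$. Considering the cases $\hat u\ne0$ and $\hat u=0$ separately gives
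$$r_s\le\rho_s+F,\qquad F=\mathbb E(b-p_{i^\star})_+.$$
For $p_i<b$, Hoeffding's inequality gives
$$\mathbb P(i^\star=i)\le e^{-s(p_1-p_i)^2}\le e^{-s(p_1-b)^2}e^{-s(b-p_i)^2}.$$
We bound $F^2$ by the second moment and use $ye^{-y}\lesssim1/(1+y)$. This yields
$$F\lesssim U\,e^{-s(p_1-b)^2/2}.\tag{13}$$
We also have $n\le\sum_i\kappa_i\le n+d_s$, because $p_i\le b\le1/2$ for every expert that is not competent.

**Case 1: $n\le16d_s$.** Then $h\lesssim U$, so (2) and (13) give $r_s\lesssim U$. It remains to check that $U\lesssim U'$. If $\nu\le1$, then $d_s$ and $n$ are bounded by (11). If $\nu>1$, then $d_s,n\lesssim\nu$, so $\sqrt{d_s}\lesssim\nu/\sqrt n$. Either way $U\lesssim U'$.

**Case 2: $n>16d_s$.** Now $n>16$, $b=1/2$ and $n/s\le h^2\le2n/s$. Since $p_1-b\ge n\varepsilon/2$ and $e^{-y^2/2}\le1/y$, (13) gives both $F\lesssim U$ and
$$F\lesssim\frac{\sqrt{n/s}}{n\varepsilon\sqrt s}\le U'.$$
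It remains to bound $\rho_s$. From $d_s\ge\max\{1,n/(2s)\}$ and $\varepsilon\le1/n$, we get
$$\min(U,U')\gtrsim\frac1{n\sqrt s}+\frac{\sqrt n}s.\tag{14}$$
If $s\le56C\sqrt n$, with $C$ from (2), then (12) follows from $r_s\le1$. So assume $s>56C\sqrt n$, which gives $Ch^2\le\sqrt n/28$.

If $|H|>\sqrt n$, then (2) gives
$$\rho_s\lesssim\sqrt{n/s}\;e^{-\sqrt n/28}\lesssim\frac1{n\sqrt s},$$
which suffices by (14).

If $|H|\le\sqrt n$, then (14) absorbs the term $|H|/s$ in (3). The set $M=\{i:1/2<p_i\le3/4\}$ has at least $3n/4$ members. Sort it by competency and deal its members alternately into $B_1$ and $B_2$. Put the experts that are not competent into $B_1$.

Let $a>0$ be a median of $(\gamma_i)_{i\in M}$. Each block contains at least $n/8$ members of $M$ with $u_i\ge\gamma_i\ge a$. Condition on the other votes and apply the first bound in (6), followed by (10):
$$Q(h)\lesssim\min\{1,\ n^{-1/2}(1+h/a)\}\lesssim n^{-1/2}+(1+sa^2)^{-1/2}.$$
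At least $3n/8$ experts have $\gamma_i\le a$, so $d_s\gtrsim1+n/(1+sa^2)$. Hence $hQ(h)\lesssim U$.

The weights of distinct members of $M$ differ by at least $\varepsilon$. The second bound in (6) therefore gives
$$hQ(h)\lesssim h\,n^{-3/2}(1+h/\varepsilon)\lesssim U'.$$
This completes the proof of (12), and of part (a).

**Summation:** Part (b) follows by summing $U$, using (11) and $r_s\le1$. For part (c), split the rounds into three ranges.

- For $s\le(n\varepsilon)^{-2}$ we have $\nu\ge1$, so $U\lesssim\varepsilon^{-1/2}s^{-3/4}$. These rounds cost $O(1/(\varepsilon\sqrt n))$.
- For $(n\varepsilon)^{-2}<s\le n\varepsilon^{-2}$, the second term of $U'$ sums to at most $(1+3\log n)/(\varepsilon\sqrt n)$.
- For $s>n\varepsilon^{-2}$, the second term of $U'$ is at most the first.

The first term of $U'$ sums to $O(\sqrt T/n)$. Finally $\varepsilon\sqrt n\le1$, so the first two rounds are also absorbed in (5). ∎

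### A.7 Proof for Corollary 1

Each algorithm plays a rule that is optimal for its estimate, $\bar p$ or $\hat p$, and $\|\hat p-\bar p\|_\infty\le1/s$. Let $T_0=\lceil6g^{-2}\log(2/g)\rceil$. For $s\ge T_0$, stability and Hoeffding's inequality give
$$r_s\le\mathbb P(\|\bar p-p\|_\infty\ge g/2)\le2Ne^{-sg^2/2}.$$
Since $N\le2/g$, these terms sum to $O(1)$. For the first $T_0$ rounds, apply (1) or (4) and use $\varepsilon\ge g$. ∎

### A.8 Proof for Theorem 3

Each construction specifies some of the experts. The remaining ones receive competencies $0,\varepsilon,2\varepsilon,\dots$, which are at most $c_0\le1/4$.

**Random Perturbations:** The first two constructions are of Assouad type. They draw $p_i=p_i^0+\eta_i\sigma_i\in[1/5,4/5]$ with independent uniform signs $\sigma_i$. Let $\bar\sigma_i$ be the posterior mean of $\sigma_i$ after $s\le T$ rounds. These variables are independent and centered. If $P_\pm$ are the two possible laws of expert $i$'s history, then
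$$\mathbb E\bar\sigma_i^2=\frac12\sum\frac{(P_+-P_-)^2}{P_++P_-}\le\mathsf H^2(P_+,P_-)\le25T\eta_i^2.\tag{15}$$
The posterior is a product law. By multilinearity, as in [4], the conditional expected accuracy of the learner's choice $\theta$ is $A_{\check p}(\theta)$, where $\check p_i=p_i^0+\eta_i\bar\sigma_i$.

**Construction 1: Many Tied Votes.** Let $n\ge3$. We first find integers $0<a_1<\dots<a_n$ with $\|a\|_2\lesssim n^{3/2}$ and
$$\#\{x\in\{\pm1\}^n:a\cdot x=0\}\gtrsim2^nn^{-3/2}.\tag{16}$$
Take $a_i=i$ for $i<n$. For uniform signs, $V=\sum_{i<n}ix_i$ has standard deviation $v$ of order $n^{3/2}$. The Paley–Zygmund and Chebyshev inequalities give
$$\mathbb P(v/2\le|V|\le4v)\ge\tfrac3{16}-\tfrac1{16}=\tfrac18.$$
So some integer $a_n\in[v/2,4v]$ has $\mathbb P(|V|=a_n)\ge1/(32v)$, which gives (16). For $n$ above an absolute constant, $a_n\ge n$. For the remaining $n\ge3$, take $a_n=\sum_{i<n}i$.

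Let $p^0$ have log-odds $w^0=a/\|a\|_2$. Its coordinates lie in $(1/2,0.74)$. They differ from each other and from $1/2$ by at least a constant times $n^{-3/2}$. Take $\eta_i=\eta=c/\sqrt{\max(T,n^3)}$. If $c$ and $c_0$ are small and $\varepsilon\le2c_0n^{-3/2}$, every realization belongs to $\mathcal P(N,\varepsilon)$ and has exactly $n$ competent experts.

For $x\in\{\pm1\}^n$, write $\Delta_p(x)=P_p(x)-P_p(-x)$, where $P_p$ is the law of these $n$ votes. By (7) and the proof of Lemma 2, the average regret in each round is at least
$$\frac14\sum_x\big(\mathbb E|\Delta_p(x)|-\mathbb E|\Delta_{\check p}(x)|\big).\tag{17}$$
Every summand is nonnegative, since $\Delta_{\check p}(x)$ is the posterior mean of $\Delta_p(x)$.

Suppose $a\cdot x=0$. Then
$$P_{p^0}(x)=P_{p^0}(-x)=2^{-n}\prod_i\cosh(w_i^0/2)^{-1}\ge2^{-n}e^{-1/8}.$$
The ratio $\Delta_p(x)/P_{p^0}(x)$ is a difference of two products of the form $\prod_i(1+\alpha_i\sigma_i)$, with $|\alpha_i|\le4\eta$. Its constant term vanishes, and its linear part is
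$$\sum_i\frac{\eta x_i\sigma_i}{p_i^0(1-p_i^0)}.$$
The coefficients have absolute values between $4\eta$ and $6\eta$. By orthogonality, the higher-order terms have $L^2$ norm $O(n\eta^2)=O(c\eta\sqrt n)$. The same holds with $\bar\sigma$ in place of $\sigma$.

By Khintchine's inequality, the linear part has mean absolute value at least $2\eta\sqrt n$. With $\bar\sigma$ in place of $\sigma$, (15) bounds this mean by $30c\eta\sqrt n$. For small $c$, each tied $x$ therefore contributes at least a constant times $2^{-n}\eta\sqrt n$ to (17). Using (16) and summing over rounds, we find that some realization has
$$R_T\gtrsim\frac{T}{n\sqrt{\max(T,n^3)}}.$$
This proves (c).

For $n=3$, the condition on $\varepsilon$ follows from $N\varepsilon\le c_0$, and we obtain $R_T\gtrsim\sqrt T$ for every $T$. With three competent experts, either a single expert or the simple majority attains the weighted optimum. So the bound $R_T\gtrsim\sqrt T$ also holds for egalitarian learners.

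**Construction 2: Experts Near One Half.** For a small constant $c\le1/20$, let
$$\gamma=c/\sqrt T,\qquad D=\lfloor\min\{N,T,\gamma/\varepsilon\}\rfloor.$$
We claim that in both problems the worst-case regret satisfies
$$R_T\gtrsim\sqrt{(D+1)T}\gtrsim\min\{T,\sqrt{NT},T^{1/4}\varepsilon^{-1/2}\}.\tag{18}$$
For bounded $D$ this follows from Construction 1. So let $D$ exceed a suitable absolute constant.

For $i\le D$, take $p_i^0=1/2$ and $\eta_i=\gamma(1+i/D)$. Every realization is $\varepsilon$-separated, and $\sum_i\eta_i^2\le4c^2\le1/16$.

Let $k$ be the number of positive signs. If $k\ge1$, form an odd committee from $k$ or $k-1$ of these experts. Integrating Lemma 3(b) from $(1/2,\dots,1/2)$ shows that its accuracy is at least $1/2+c_*\gamma\sqrt{k/2}$. If $k=0$, a single expert has accuracy at least $1/2-2\gamma$. Since $\mathbb E\sqrt k\ge\mathbb Ek/\sqrt D=\sqrt D/2$, the average optimal accuracy in either problem is at least
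$$\tfrac12+\gamma\big(c_*\sqrt D/3-2^{1-D}\big)\ge\tfrac12+c_*\gamma\sqrt D/4.$$

To bound the learner's accuracy, raise the remaining experts' competencies to $1/2$. Under uniform votes every rule has accuracy $1/2$. The Hellinger bound and (15) then give
$$\mathbb EA_{\check p}(\theta)\le\frac12+2\Big(\sum_{i\le D}\eta_i^2\,\mathbb E\bar\sigma_i^2\Big)^{1/2}\le\frac12+40c\gamma\sqrt D.$$
Taking $c\le c_*/320$ proves (18). Together with $R_T\gtrsim\sqrt T$, this proves (b).

**Construction 3: Tied Committee Sizes.** If $\sqrt{T\ell_N}\le T^{1/4}\varepsilon^{-1/2}$, then (a) follows from (18). Otherwise it suffices to show $R_T\gtrsim\sqrt{T\ell_N}$. For bounded $N$ this follows from Construction 1. We may thus assume that $N$ is large and
$$T>(\varepsilon\ell_N)^{-2}\ge N^2/\ell_N^2\ge N.$$

*The family.* Put $z_-=1/(2C_*)$, $z_+=2/c_*$ and $\omega_*=1/(2C_*z_+)$. Fix an odd integer $\beta\ge2z_+/z_-$ so large that $\delta=4\beta^{-1/2}$ satisfies
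$$2C_*z_+\delta\le1/4,\qquad C_*\delta\le c_*\omega_*/2.$$
These are all absolute constants. Let $J$ be maximal with $n:=\beta^{2J}\le N^{1/4}$, so that $\log J\gtrsim\ell_N$.

Divide $[n]$ into the blocks $I_1=[1,\beta^2]$ and $I_j=(\beta^{2j-2},\beta^{2j}]$ for $2\le j\le J$. For $z\in[z_-,2z_+]^J$, define
$$p_i(z)=\frac12+\frac{z_j}{J\beta^j}+(n-i)\varepsilon\qquad(i\in I_j).$$
These competencies exceed $1/2$, decrease in $i$, and are $\varepsilon$-separated. For large $N$,
$$\sum_{i\le n}(p_i(z)-1/2)^2\le8z_+^2/J+2n^3\varepsilon^2\le1/16.$$
Both parts of Lemma 3 therefore apply along the segment from $(1/2,\dots,1/2)$ to $p(z)$.

For odd $K\le n$, put
$$\Gamma_K(z)=J\big(A_{p(z)}([K])-\tfrac12\big),\qquad \omega_j(K)=\frac{|I_j\cap[K]|}{\beta^j\sqrt K}\le\min\Big\{\frac{\sqrt K}{\beta^j},\frac{\beta^j}{\sqrt K}\Big\}.$$
Say that $K$ has *class* $j\in\{0,\dots,J\}$ if $\beta^{2j-1}\le K<\beta^{2j+1}$. Summing two geometric series shows that $\sum_{l\ne j}\omega_l(K)\le\delta$ for such $K$.

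Lemma 3 gives, for every $j\ge1$ and odd $K\le n$,
$$c_*\omega_j(K)\le\partial\Gamma_K/\partial z_j\le C_*\omega_j(K).\tag{19}$$
Integrating Lemma 3 from $(1/2,\dots,1/2)$ also gives, for $K$ of class $j\ge1$,
$$c_*z_j\omega_j(K)\le\Gamma_K(z)\le C_*z_j\omega_j(K)+\tfrac12.\tag{20}$$
In the upper bound, the other blocks contribute at most $2C_*z_+\delta\le1/4$. The terms $(n-i)\varepsilon$ contribute at most $C_*Jn^{3/2}\varepsilon$, which is at most $1/4$ for large $N$. The same estimates give $\Gamma_K\le1/2$ in class $0$.

*Making all classes tie.* For $1\le j\le J$, let $G_j(z)$ be the maximum of $\Gamma_K(z)$ over class $j$. By (20), $G_j\le1$ when $z_j=z_-$. Since $\omega_j(\beta^{2j})\ge1/2$, we also have $G_j\ge1$ when $z_j=z_+$.

The Poincaré–Miranda theorem provides $z^0\in[z_-,z_+]^J$ with $G_j(z^0)=1$ for all $j$. Let $K_j$ attain this maximum. By (20), $\omega_j(K_j)\ge\omega_*$.

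*Breaking the tie.* Put $\tau=\frac J5\sqrt{\log J/T}$ and $z^j=z^0+\tau e_j$. Since $T\ge N$, we have $\tau\le z_+$ for large $N$. By (19),
$$\Gamma_{K_j}(z^j)\ge1+c_*\omega_*\tau,$$
whereas every $K$ outside class $j$ has
$$\Gamma_K(z^j)\le1+C_*\delta\tau\le1+c_*\omega_*\tau/2.$$
By Lemma 1, a committee $E$ loses at least $c_*\omega_*\tau/(2J)$ under $p(z^j)$ unless $K(E)$ has class $j$. The number $K(E)$ depends only on $|E|$ and $n$. Thus the learner's choice in each round defines a guess of $j$.

All perturbed competencies lie in $[1/2,3/4]$. The divergence of the history under $p(z^j)$ from the history under $p(z^0)$ is therefore at most
$$6T\,|I_j|\,\frac{\tau^2}{J^2\beta^{2j}}\le\frac14\log J.$$
For large $J$ and uniformly random $j$, Fano's inequality shows that each guess is wrong with probability at least $1/2$. Hence some $j$ has
$$R_T\gtrsim T\tau/J\gtrsim\sqrt{T\ell_N}.$$
This proves (a). ∎
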